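# A Cube-Root Law for the Minimal Power of the Gaussian Spatial Continuum Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorce, Poor and Kelif computed the power $P_0$ needed to serve a spatial continuum of Gaussian receivers with infinitely long codes. This paper determines the order of the additional power needed by finite codes.

A base station sends a total of $B$ nats at a bounded spectral efficiency, under a per-codeword power constraint. The users' noise levels approximate a continuous positive density on a compact interval of $(0,\infty)$. Each user tolerates an error probability $\epsilon$, with $e^{-o(B)}\le\epsilon\le B^{-1/3-c_0}$ for some $c_0>0$. The relative excess of the minimal power over $P_0$ is shown to be of exact order $(\log(1/\epsilon)/B)^{1/3}$. The square-root law known for two receivers therefore fails in the continuum, for every coding scheme.

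When $\log(1/\epsilon)\gg\log B$, the leading constant is determined within a factor $(16/9)^{1/3}<1.22$. It is determined exactly if, in addition, the spectral efficiency is $o\big((\log(1/\epsilon)/B)^{1/3}\big)$.

**Keywords:** broadcast channel, spatial continuum, finite blocklength, minimal power, tree codes.

## 1 Introduction

The spatial continuum broadcast channel (SCBC) describes the downlink of a dense cell, in which a base station (BS) sends private messages to users spread over an area. In the Gaussian case, the geometry enters only through the density $f$ of the users' equivalent noise levels and its tail function $G$. In [1, Theorem 3.3], the power needed for a sum-rate of $\eta$ nats per channel use is shown to be

$$P_0=2\eta\int_{\nu_m}^{\nu_M}x f(x)\,e^{2\eta G(x)}\,dx. \tag{1}$$

This is an iterated limit: the blocklength goes to infinity first, and the cell is refined afterwards. It does not say how closely a code of length $n$ can approach $P_0$.

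In [3], the number of receivers grows with $n$, and first-order optimality is obtained by grouping users. In [4], the finite-blocklength cost of superposition coding is evaluated for a massive number of users. Inner bounds for a fixed number of users appear in [5, 6]. These finite-blocklength results concern particular schemes. The two-receiver converses of [7, 8] hold for all codes, but they enlarge the capacity region by $O(n^{-1/2})$ and so exhibit no penalty. Recently, Tan [9] found the exact second-order region for two receivers, where the penalty has order $n^{-1/2}$. To our knowledge, the order of the penalty in the continuum has not been determined.

Let $B=n\eta$ and $\theta=(\log(1/\epsilon)/B)^{1/3}$. Under the assumptions summarized in the abstract and stated in Definition 2.3, this paper proves the following.

- The minimal power is $P_0+\Theta(\eta\theta)$.
- If $\log(1/\epsilon)\gg\log B$, the excess lies asymptotically between $(9/16)^{1/3}\kappa\theta$ and $\kappa\theta$, for an explicit $\kappa$. If also $\eta=o(\theta)$, it equals $(1+o(1))\kappa\theta$.
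- With at least $B^{1/3+c_0}$ users, equal payloads and independent noises, the excess has order $\eta(\log B/B)^{1/3}$ for every fixed joint error probability in $(0,1)$.

Several ingredients are borrowed. The code groups users as in [1, 3], uses orthogonal layers as in [6], and is decoded with look-ahead like a streaming tree code [10]. The converse starts from Bergmans' argument [2] in its estimation-theoretic form [12, 13]. It uses Haroutunian's change of channel [11] and the martingale representation of the logarithmic Sobolev deficit [14, 15]. Entropy dissipation, an auxiliary noisy observation and a partition of the messages also appear in [9]. The new step is a channel perturbation that moves along the continuum, so that the reliability constraints of all the users contribute to one bound.

## 2 Model and notations

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The probability density $f$ is continuous and positive on $[\nu_m,\nu_M]$, where $0<\nu_m<\nu_M<\infty$, and $G(\nu)=\int_\nu^{\nu_M}f$.

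**Definition 2.1 (Request).** A request consists of a blocklength $n$, a target error probability $\epsilon$ and $K$ users. User $i$ has a noise level $\nu_i\in[\nu_m,\nu_M]$ and a message set of size $M_i\ge2$. We write

$$B=\sum_i\log M_i,\qquad \eta=B/n,\qquad \Lambda=\log(1/\epsilon),\qquad \theta=(\Lambda/B)^{1/3}.$$

**Definition 2.2 (Minimal power).** A code of power $P$ maps the uniform message tuple $m=(m_1,\dots,m_K)$ to $X\in\mathbb R^n$ with $|X|^2\le nP$. User $i$ estimates $m_i$ from $X+\mathcal N(0,\nu_iI)$, possibly using private randomness, with error probability $\epsilon_i$. The minimal power $P^*$ is the infimum of $P$ over codes with $\max_i\epsilon_i\le\epsilon$.

**Definition 2.3 (Continuum regime).** A sequence of requests is in the continuum regime if, for some constants $\eta_0,c_0>0$:

- (A1) $B\to\infty$ and $\eta\le\eta_0$;
- (A2) $\Lambda=o(B)$ and $\epsilon\le B^{-1/3-c_0}$;
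- (A3) $\sup_\nu\big|B^{-1}\sum_{i:\nu_i\ge\nu}\log M_i-G(\nu)\big|=o(\theta)$.

For example, (A3) holds for equal payloads when the $\nu_i$ are the quantiles of $f$ and $K\theta\to\infty$. This includes $K$ proportional to $n$ with a fixed number of bits per user.

The continuum regime is assumed in Sections 3 and 4. It implies $\theta\to0$, $\log B=O(B\theta^3)$ and $\sqrt B=o(B\theta)$. Define

$$\Pi(\nu)=2\eta\int_{\nu_m}^{\nu}xf(x)e^{2\eta(G(x)-G(\nu))}dx,\qquad
\kappa=2\eta\int_{\nu_m}^{\nu_M}\big[12\,\nu\,(\nu+\Pi(\nu))f(\nu)^2\big]^{1/3}e^{2\eta G(\nu)}d\nu .$$

Then $P_0=\Pi(\nu_M)$, and both $P_0$ and $\kappa$ are of order $\eta$.

**Property 2.1.** Cut the noise range into intervals of length $O(\Delta)$, numbered from the noisiest. Let $x_k$ be an endpoint of interval $k$, let its users request $b_k$ nats in total, and let $R_k=(b_1+\dots+b_k)/n$. Then

$$\sum_kx_k\,(e^{2R_k}-e^{2R_{k-1}})=P_0+O(\eta\Delta)+o(\eta\theta).$$

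If only the intervals below a cut point $\nu$ are kept, the same holds with $\Pi(\nu)$ in place of $P_0$.

*Proof.* Sum by parts. By (A3), replacing $R_k$ by the value of $\eta G$ at the lower end of interval $k$ changes the sum by $o(\eta\theta)$. The result is a Riemann–Stieltjes sum for (1). The second claim is proved in the same way. ∎

Each of the two main proofs fixes a small $\gamma>0$, lets $B\to\infty$, and then lets $\gamma\to0$. Error terms are uniform over codes and groups of users. Their constants may depend on all fixed parameters, except that the constant in $O(\gamma\eta\theta)$ depends only on $f$ and $\eta_0$.

## 3 Gaussian-SCBC: achievability

**Theorem 3.1 (Achievability with look-ahead decoding).** Let $\Lambda_+=\Lambda+\frac13\log B$ and $\theta_+=(\Lambda_+/B)^{1/3}$. Then

$$P^*\le P_0+(1+o(1))\,\kappa\theta_+ .$$

*Proof.* By (A2), $\theta\le\theta_+\le2^{1/3}\theta$.

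*Powers.* Cut the noise range into $L$ intervals of equal length $\Delta\sim\gamma\theta_+$, with upper ends $x_j=\nu_M-(j-1)\Delta$. The users in interval $j$ have a joint message $v_j$ of $b_j=(1+o(1))Bf(x_j)\Delta$ nats.

Let $w_0(\nu)=[12\nu(\nu+\Pi(\nu))/f(\nu)]^{1/3}$. By approximating $f$, choose $w$ with $(1+\gamma)w_0\le w\le(1+2\gamma)w_0$ and with a Lipschitz constant independent of $B$. For a large constant $A\ge2\max w$, set

$$d_j=\max\{x_j+\theta_+w(x_j),\ \nu_m+A\theta_+\}.$$

These design noise levels are nonincreasing in $j$ for large $B$. Define

$$Q_{L+1}=0,\qquad p_j=(e^{2b_j/n}-1)(d_j+Q_{j+1}),\qquad Q_j=Q_{j+1}+p_j .$$

The second entry of the maximum affects only $O(1)$ groups, at a cost $O(\eta\theta^2)$. Property 2.1 therefore gives $Q_j=\Pi(x_j)+o(1)$ and

$$Q_1=\sum_jd_j(e^{2R_j}-e^{2R_{j-1}})\le P_0+\kappa\theta_++O(\gamma\eta\theta). \tag{2}$$

*Codebook.* For each prefix $(v_1,\dots,v_j)$, draw a vector $c_j$ of squared norm $np_j$, uniformly in the orthogonal complement of the vectors of its ancestors. Distinct branches are conditionally independent. The BS sends $X=c_1+\dots+c_L$, so $|X|^2=nQ_1$.

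*Decoder.* A user of group $k$ runs stages $j=1,\dots,k$. At stage $j$ it adds noise to reach the level $x_j$ and subtracts the layers already decoded. If those are correct, it holds

$$y=c_j+\dots+c_L+Z,\qquad Z\sim\mathcal N(0,x_jI).$$

Call $l\in\{j,\dots,L\}$ admissible if $d_l>x_j$. There are $O(1)$ such indices. Put $N=x_j+Q_j$ and $n'=n-L-1$. For admissible $l$, put $p=p_j+\dots+p_l$, $b=b_j+\dots+b_l$ and

$$T_l=n\Big[pN(1+\theta^{4/3})\big(1-e^{-2(b+2\Lambda_+)/n'}\big)\Big]^{1/2}.$$

A path $(v_j,\dots,v_l)$ is accepted if $(c_j+\dots+c_l)\cdot y\ge T_l$. The decoder outputs the first symbol of the accepted paths, provided that it exists and is unique.

*Wrong paths.* By Gaussian and chi-square tail bounds, $|y|^2>nN(1+\theta^{4/3})$ has probability $O(e^{-cn\theta^{8/3}})$ for some $c>0$. This is $O(e^{-2\Lambda_+})$.

For a path with a wrong first symbol, $c_j+\dots+c_l$ is uniform on a sphere in a space of dimension at least $n'+2$, and is independent of $y$ given the ancestors. A uniform unit vector $\xi\in\mathbb R^d$ satisfies, for $0<z<1$,

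$$\Pr[\xi_1\ge z]\le\Pr[\xi_1^2+\xi_2^2\ge z^2]=(1-z^2)^{(d-2)/2}.$$

When $|y|^2\le nN(1+\theta^{4/3})$, such a path is thus accepted with probability at most $e^{-b-2\Lambda_+}$. There are at most $e^b$ of them for each $l$, so they contribute $O(e^{-2\Lambda_+})$.

*The correct path.* Let $g_i=(d_i-x_j)/(2N)$ for admissible $i$, and $g_i=0$ for larger $i$. Compare the products

$$e^{-2b/n}=\prod_{i=j}^l\Big(1-\frac{p_i}{d_i+Q_i}\Big),\qquad 1-\frac pN=\prod_{i=j}^l\Big(1-\frac{p_i}{x_j+Q_i}\Big).$$

This gives $N(1-e^{-2b/n})=p-(2+o(1))\sum_{i=j}^lp_ig_i$. Since $\Lambda_+/b$ and $L/n$ are $O(\theta^2)$,

$$T_l=np-n\sum_{i=j}^lp_ig_i+o(B\theta^2).$$

By orthogonality, the correct path scores $np+\sum_{i=j}^lc_i\cdot Z$. Suppose it is rejected for every admissible $l$. Multiply the $l$-th inequality by $g_l-g_{l+1}\ge0$ and add:

$$\sum_ig_i\,c_i\cdot Z\le-\Sigma+o(B\theta^3),\qquad \Sigma=n\sum_ip_ig_i^2\asymp B\theta^3 .$$

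The left side is $\mathcal N(0,x_j\Sigma)$, so this event has probability at most $\exp(-(1-o(1))\Sigma/(2x_j))$.

Here $np_i=(2+o(1))NBf(x_j)\Delta$. If $x_j\ge\nu_m+A\theta_+/2$, comparison with an integral gives

$$\frac{\Sigma}{2x_j}\ge(1-o(1))\frac{Bf(x_j)}{4Nx_j}\int_0^\infty(\theta_+w(x_j)-z)_+^2\,dz\ge(1+\gamma)\Lambda_+ .$$

Otherwise $g_j\ge A\theta_+/(4N)$, and the term $i=j$ alone gives the same bound when $A$ is large.

Each stage thus fails with probability at most $e^{-\Lambda_+}$, averaged over codebooks. Since $L=o(B^{1/3})$, there is a codebook for which the $L$ failure probabilities add up to at most $\epsilon$. This sum bounds every $\epsilon_i$. Letting $\gamma\to0$ in (2) completes the proof. ∎

## 4 Gaussian-SCBC: converse

The converse is stated under a weaker reliability requirement, which will also cover the joint error probability.

**Theorem 4.1 (Converse).** Fix $p_0\in(0,1]$ and $\lambda\in(0,1)$ with $\liminf(1-\lambda)^2\Lambda/\log B>1/3$. Let $m$ be uniform on a set containing at least a fraction $p_0$ of the message tuples. If a code of power $P$ satisfies $B^{-1}\sum_i\epsilon_i\log M_i\le\epsilon$ under this law, then

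$$P\ge P_0+\big((9/16)^{1/3}\lambda^{2/3}-o(1)\big)\kappa\theta .$$

If $\eta=o(\theta)$, the factor $(9/16)^{1/3}$ can be removed.

The proof follows a residual energy as it decreases from the weakest user to the strongest. Each group of users is given a slightly perturbed channel, on which it can still decode. The perturbation vanishes at both ends of a block of groups, so it leaves the total decrease over the block unchanged. Moving it from group to group shows that this decrease exceeds what (1) accounts for.

We may assume $P\le P_0+\kappa\theta$, so that $|X|^2=O(B)$. The standard tools used are Itô's formula, the Girsanov and innovations theorems for bounded drifts [16], and the Gaussian Poincaré inequality.

### 4.1 Perturbed channels

Let $W$ be a standard Brownian motion in $\mathbb R^n$, in a filtration where $m$ is known at time $0$. Set $Y_s=sX+W_s$. A user with noise level $\nu$ observes, in law, $\nu Y_{1/\nu}$. All times below are at most $1+1/\nu_m$. Put

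$$\rho^2=2\lambda^2\Lambda,\qquad\text{so that}\qquad \rho^2\asymp B\theta^3,\quad \rho\sqrt B\asymp B\theta^{3/2}.$$

**Definition 4.1 (Drift).** A drift is a bounded, progressively measurable process $a$ with $\int|a_s|^2ds\le\rho^2$ almost surely. The perturbed output is $Y^a_s=Y_s+\int_0^sa_r\,dr$.

Under the density $\mathcal Z=\exp(-\int a\cdot dW-\frac12\int|a|^2)$, the pair $(m,Y^a)$ has the original law of $(m,Y)$. Hence, for every measurable set $E$,

$$D(P_{m,Y^a}\Vert P_{m,Y})\le\rho^2/2,\qquad \Pr[(m,Y^a)\in E]\le\Pr[(m,Y)\in E]^{1-\lambda}e^{\lambda(1-\lambda)\Lambda}. \tag{3}$$

The first bound is data processing. The second is Hölder's inequality, using $\mathbb E\mathcal Z^{-r}\le e^{r(r+1)\rho^2/2}$ with $r=(1-\lambda)/\lambda$.

Fix a small $\gamma$ and then a large integer $J$. Take $\Delta\sim\gamma\theta$ such that $(1/\nu_m-1/\nu_M)/\Delta$ is a multiple of $J$, and let $u_k=1/\nu_M+k\Delta$. Group $k$ consists of the users with $1/\nu_i\in(u_{k-1},u_k]$, the first interval being closed. Let $V_k$ be their joint message, $b_k=\sum\log M_i$ their total payload, and $U_k=(V_1,\dots,V_k)$. Define

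$$\chi_k=\sup_a\big[b_k-I(V_k;Y^a_{u_k}\mid U_{k-1})\big]\ge0 .$$

**Lemma 4.1 (Decoding survives a drift).** $\sum_k\chi_k=o(B\theta)$.

*Proof.* Choose any drift for each group. For user $i$ in group $k$, feed its decoder with $Y^a_{u_k}/u_k$ plus independent noise of variance $\nu_i-1/u_k$. Let $\epsilon_i'$ be the resulting error probability. By (3) and concavity, for some $c>0$,

$$B^{-1}\sum_i\epsilon_i'\log M_i\le e^{-(1-\lambda)^2\Lambda}\le B^{-1/3-c}.$$

Let $h_2$ be the binary entropy. Fano's inequality, $M_i\ge2$ and concavity give

$$\sum_kH(V_k\mid Y^a_{u_k})\le\sum_i\Big(\epsilon_i'+\frac{h_2(\epsilon_i')}{\log2}\Big)\log M_i=O(B^{2/3-c}\log B)=o(B\theta).$$

Finally, $\sum_k[b_k-H(V_k\mid U_{k-1})]\le\log(1/p_0)$. ∎

### 4.2 Estimation under a drift

Sections 4.2 and 4.3 apply to any law of $m$ and any function $U$ of $m$. Define

$$Z_s(y)=\mathbb E\big[e^{X\cdot y-s|X|^2/2}\mid U\big],\qquad \hat x_s=\nabla\log Z_s,\qquad \ell_s(y)=X\cdot y-\tfrac s2|X|^2-\log Z_s(y).$$

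Then $\hat X_s:=\hat x_s(Y_s)=\mathbb E[X\mid U,Y_{[0,s]}]$ and $\mathbb E\ell_s(Y_s)=I(X;Y_s\mid U)=:I_s$. Since $Z$ solves the backward heat equation, Itô's formula gives

$$d\ell_s(Y^a_s)=\tfrac12|X-\hat x_s(Y^a_s)|^2ds+(X-\hat x_s(Y^a_s))\cdot(a_s\,ds+dW_s). \tag{4}$$

Moreover, $|\nabla\ell_s|=|X-\hat x_s|=O(\sqrt B)$, so

$$\mathbb E\ell_s(Y^a_s)=I_s+O(\rho\sqrt B). \tag{5}$$

Let $\check X_s=\mathbb E[X\mid U,Y^a_{[0,s]}]$ be the estimator matched to the perturbed channel, and let $r_s(a)=\mathbb E|\check X_s-\hat x_s(Y^a_s)|^2$.

**Lemma 4.2 (Stability of the estimators).** For every drift and every time $u$:

- (a) $\int_0^ur_s(a)\,ds\le4\rho^2$;
- (b) $\int_0^u\mathbb E|X-\check X_s|^2ds=2I_u+O(\rho\sqrt B)$;
- (c) $\int_0^u\mathbb E|\check X_s-\hat X_s|^2ds=O(\rho\sqrt B)$.

*Proof.* (a) Let $\check a_s=\mathbb E[a_s\mid U,Y^a_{[0,s]}]$. Given $U$, and in their own filtrations, $Y^a$ has drift coefficient $\check X+\check a$ and $Y$ has drift coefficient $\hat x_s(Y_s)$. The conditional divergence between their laws is therefore

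$$\tfrac12\int_0^u\mathbb E|\check X_s+\check a_s-\hat x_s(Y^a_s)|^2ds .$$

By (3) it is at most $\rho^2/2$. Since $\int\mathbb E|\check a|^2\le\rho^2$, the triangle inequality gives (a). This argument holds for any value of $\rho$.

(b) By (4) and (5), $\int_0^u\mathbb E|X-\hat x_s(Y^a_s)|^2ds=2I_u+O(\rho\sqrt B)$. The integrand equals $\mathbb E|X-\check X_s|^2+r_s(a)$, so (b) follows from (a).

(c) Let $W'$ be an independent Brownian motion, $\alpha^2=\rho/\sqrt B$ and $Y'=Y^a+\alpha W'$. Put

$$X'_s=\mathbb E[X\mid U,Y'_{[0,s]}],\qquad X''_s=\mathbb E[X\mid U,Y_{[0,s]},Y'_{[0,s]}].$$

The pair $(Y,(Y'-Y)/\alpha)$ is the output for the input $(X,0)$, perturbed by $(0,a/\alpha)$. Part (a), with $\rho/\alpha$ in place of $\rho$, gives

$$\int_0^u\mathbb E|X''_s-\hat X_s|^2ds\le4\rho\sqrt B. \tag{6}$$

With $c=1+\alpha^2$, the process $s\mapsto Y'_{cs}/c$ is a perturbed output in the sense of Definition 4.1. Part (b) and $I_u=O(B)$ give

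$$\int_0^u\mathbb E|X-X'_s|^2ds=2cI_{u/c}+O(\rho\sqrt B)\le2I_u+O(\rho\sqrt B).$$

By (b) and (6), the integrated squared errors of $\check X$ and $X''$ are both at least $2I_u-O(\rho\sqrt B)$. Also, $X'_s$ is an orthogonal projection of each of them; for $\check X_s$, this is because revealing $W'$ does not change it. By Pythagoras, both lie within integrated squared distance $O(\rho\sqrt B)$ of $X'$. Together with (6), this proves (c). ∎

### 4.3 Residual energy

Fix $q\in[0,P]$ and $t\ge1/\nu_M$, and consider drifts that vanish after time $t$. Define

$$\Phi_u(a)=\Big(\frac1u+q\Big)\big[2\mathbb E\ell_u(Y^a_u)-n\log(1+uq)\big]+nq,$$

$$\psi=(1+uq)(X-\hat x_u(Y^a_u)),\qquad \phi_u(a)=\mathbb E|\psi|^2-nq^2u .$$

The argument $a$ is omitted when it is zero. For an isotropic Gaussian input of variance $q$, both $\Phi_u$ and $\phi_u$ would equal the energy $nq$. From (4),

$$\partial_u\Phi_u(a)=-\frac{\Phi_u(a)-\phi_u(a)}{u(1+uq)}\quad(u>t),\qquad \frac{u}{1+uq}\,\Phi_u=\int_0^u\frac{\phi_s\,ds}{(1+sq)^2}. \tag{7}$$

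For processes on $[0,t]$, write $\langle a,a'\rangle=t^{-1}\mathbb E\int_0^ta_s\cdot a'_s\,ds$, with norm $\Vert\cdot\Vert$. Let $\bar\phi=t^{-1}\int_0^t\phi_s\,ds$. For $s\le u$, let

$$\zeta_s=(1+sq)(X-\hat X_s),\qquad e_s=\zeta_s-q(W_u-W_s)-\psi,$$

$$\check\zeta_s=(1+sq)(X-\check X_s),\qquad \check e_s=\check\zeta_s-q(W_u-W_s)-\check\zeta_u .$$

**Lemma 4.3 (Deficit).** The function $\phi_s$ is nonincreasing. For $u\ge t$, the process $\check e$ is orthogonal to every square-integrable process adapted to $(U,Y^a)$, and

$$\Vert e-\check e\Vert^2=O(B\theta^{3/2}+r_u(a)),\qquad \bar\phi-\phi_u(a)=\Vert\check e\Vert^2+O(B\theta^{3/2}+r_u(a)).$$

*Proof.* Each term of $\check e_s$ has zero mean given $(U,Y^a_{[0,s]})$, which gives the orthogonality. The bound on $e-\check e$ follows from Lemma 4.2(c). Next,

$$\check e_s=(1+uq)\check X_u-(1+sq)\check X_s-q(Y^a_u-Y^a_s)+q\int_s^ua .$$

Only the last term can correlate with $\check\zeta_u$. Expanding the squared norm of $\check e_s+\check\zeta_u=\check\zeta_s-q(W_u-W_s)$ therefore gives

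$$\mathbb E|\check e_s|^2=\big(\mathbb E|\check\zeta_s|^2-nq^2s\big)-\big(\mathbb E|\check\zeta_u|^2-nq^2u\big)+O(\rho\sqrt B).$$

For $a=0$ there is no error term, so $\phi_s\ge\phi_u$ whenever $s\le u$. In general, average over $s\in[0,t]$. The first bracket averages to $\bar\phi+O(\rho\sqrt B)$, by Lemma 4.2(b) and integration by parts. The second equals $\phi_u(a)-(1+uq)^2r_u(a)$. ∎

### 4.4 The cost of a block of groups

Consider $J$ consecutive groups, renumbered $1,\dots,J$, and let $U_0$ collect the messages of all earlier groups. Set $t=u_1$ and $t'=u_{J+1}$. A superscript $k$ on a quantity of Sections 4.2–4.3 means that $U=U_k$.

A drift must meet its energy constraint on every sample path, so some concentration is needed. Call a law of $m$ *regular* if, for all $0\le i,j\le J$, the variable $\int_0^t\zeta^i_s\cdot\zeta^j_s\,ds$ is within $O(\sqrt B)$ of its mean in $L^1$. Here the $\zeta^j$ are computed under that law.

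**Lemma 4.4 (Regular classes).** There is a function $T$ of $m$, with $H(T)=O(\log B)$, such that the law of $m$ given $T$ is regular except with probability $O(B^{-2})$.

*Proof.* Under any law of $m$, set

$$\Xi^j=(1+tq)^2\ell^j_t(Y_t)-2q\int_0^t(1+sq)\,\ell^j_s(Y_s)\,ds .$$

By (4), $\Xi^j-\frac12\int_0^t|\zeta^j_s|^2ds$ is a stochastic integral of $L^2$ norm $O(\sqrt B)$. As in [7], the Poincaré inequality and $|\nabla\ell|=O(\sqrt B)$ give $\operatorname{Var}(\Xi^j\mid m)=O(B)$.

Under the original law, define $T=(\lfloor\mathbb E[\Xi^j\mid m]\rfloor)_{0\le j\le J}$. It takes $O(B^{J+1})$ values, so the classes of probability below $B^{-J-3}$ have total probability $O(B^{-2})$.

Conditioning on any other class changes $\ell^j_s(Y_s)$ by a log-likelihood ratio of $Y_s$ given $U_j$. Under the conditioned law, this ratio has mean at most $(J+3)\log B$, and its negative part has mean at most $1$. Hence the new $\Xi^j$, and with it $\int|\zeta^j|^2$, is within $O(\sqrt B)$ of a constant in $L^1$.

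For $i<j$, let $\tilde W=Y-\int\hat X^j$ be the innovation Brownian motion. Then

$$\int_0^t(\zeta^i-\zeta^j)\cdot\zeta^j\,ds=\int_0^t(1+sq)(\zeta^i-\zeta^j)\cdot(d\tilde W-dW).$$

The integrand on the right is adapted to $(U_j,Y)$, so both stochastic integrals are $O(\sqrt B)$ in $L^2$. This handles the cross terms. ∎

Put

$$\nu=1/t,\qquad N=\nu+q,\qquad b=Bf(\nu)\nu^2\Delta,\qquad h=2Nb,\qquad \omega=\nu^2\Delta/N .$$

By (A3), $b_k=(1+o(1))b$ within the block. Let $c_*=27/4$; when $q=0$, the choice $c_*=12$ is also allowed. Define

$$\Gamma=\Big(\frac{c_*\rho^2h^2\omega}{t}\Big)^{1/3}-3\omega h=2b\Big[\lambda^{2/3}\theta\Big(\frac{c_*\nu N}{f(\nu)}\Big)^{1/3}-3\nu^2\Delta\Big]. \tag{8}$$

For small $\gamma$, it is positive and of order $B\theta^2$.

**Proposition 4.1 (Block inequality).** If $J$ is large enough in terms of $\gamma$, there is a constant $C$ such that

$$\Phi^0_t-\Phi^J_{t'}\ge\sum_{k=1}^J2\Big(\frac1{u_k}+q\Big)b_k+J\Gamma-C\sum_{k=1}^J\chi_k-o(B\theta^2). \tag{9}$$

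*Proof.*

**Step 1: revealing a message.** Bayes' rule gives

$$(\ell^{k-1}_{u_k}-\ell^k_{u_k})(y)=\log\frac{P(V_k\mid U_{k-1},Y_{u_k}=y)}{P(V_k\mid U_{k-1})}.$$

Its mean at $y=Y^a_{u_k}$ is $I(V_k;Y^a_{u_k}\mid U_{k-1})$ minus a conditional divergence, which is at most $\rho^2/2$ by (3). Thus

$$\Phi^{k-1}_{u_k}(a)-\Phi^k_{u_k}(a)\ge2(1/u_k+q)(b_k-\chi_k-\rho^2/2). \tag{10}$$

For $a=0$, the left side is also at most $2(1/u_k+q)b_k$.

By (7) and the monotonicity of $\phi$, the function $\frac u{1+uq}(\Phi_u-\phi_u)$ is nonnegative and nondecreasing. In particular, every term of

$$\mathcal L=\sum_{k=1}^J\big(\Phi^k_{u_k}-\Phi^k_{u_{k+1}}\big)$$

is nonnegative. Telescoping (10) with $a=0$ proves (9) with $\mathcal L$ in place of $J\Gamma$, for every law of $m$.

**Step 2: two reductions.** First, it suffices to treat regular laws. Conditioning on $T$ and averaging changes each mutual information by at most $H(T)=o(B\theta^2)$. Drifts chosen class by class combine into one drift, so the average of the conditional $\chi_k$ is at most $\chi_k+H(T)$. On the exceptional classes we use Step 1.

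Second, after increasing $C$ by one, Step 1 proves (9) whenever $\mathcal L+\sum\chi_k\ge J\Gamma$. We may therefore assume $\mathcal L+\sum\chi_k=O(B\theta^2)$. For $k\ge1$, the monotonicity in Step 1 then gives $\Phi^k_u-\phi^k_u=O(\mathcal L/\Delta)=O(B\theta)$ on $[t,u_k]$. By (7),

$$\Phi^k_u=\Phi^k_t+O(B\theta^2),\qquad t\le u\le u_{k+1}. \tag{11}$$

Set $\sigma_k=-\Phi^k_t$, $\tau_k=-\bar\phi^k$ and $y_k=\tau_k-\sigma_k$. By (7), $\Phi_t$ averages the nonincreasing function $\phi$ with a nonincreasing weight, so $\Phi_t\ge\bar\phi\ge\phi_t$. Together with Step 1 and (11), this gives, for $k\ge1$,

$$\sigma_k-\sigma_{k-1}=(1+o(1))h,\qquad 0\le y_k=O(B\theta). \tag{12}$$

The processes $D^j=\zeta^{j-1}-\zeta^j$ are martingale differences in $j$. They are therefore orthogonal, with $\Vert D^j\Vert^2=\tau_j-\tau_{j-1}$. For an arbitrary code, they play the role of the superposition layers.

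**Step 3: a moving drift.** Steps 4 and 5 will choose processes $\tilde a^1,\dots,\tilde a^{J+1}$ on $[0,t]$ such that:

- $\tilde a^1=\tilde a^{J+1}=0$;
- each $\tilde a^k$ is a combination of the $D^j$ with deterministic coefficients of size $O(\theta)$;
- $t\Vert\tilde a^k\Vert^2\le(1+o(1))\rho^2$.

Let $a^k$ be $\tilde a^k$, switched off when its accumulated energy reaches $\rho^2$. It is a drift, and regularity gives

$$t\Vert a^k-\tilde a^k\Vert^2=\mathbb E\Big(\int_0^t|\tilde a^k|^2-\rho^2\Big)_+\le o(\rho^2)+O(\theta^2\sqrt B)=o(\rho^2). \tag{13}$$

Write $A^k=a^k-a^{k+1}$. With $U=U_k$, we move from $(u_k,a^k)$ to $(u_{k+1},a^{k+1})$. The middle part of the path is

$$u(x)=u_k+u^\circ+x\Delta(1-\sqrt\theta),\qquad a(x)=a^k-xA^k,\qquad 0\le x\le1,$$

and the drift is held fixed before and after it. Average over $u^\circ\in[0,\Delta\sqrt\theta]$ and apply Lemma 4.2(a) for each $x$. This shows that $u^\circ$ can be chosen with

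$$\int_0^1r_{u(x)}(a(x))\,dx\le\frac{4\rho^2}{\Delta\sqrt\theta}=O(B\theta^{3/2}). \tag{14}$$

By (5), (11) and Lemma 4.3, along the whole path,

$$\Phi^k_u(a)-\phi^k_u(a)=y_k+\Vert\check e\Vert^2+O(B\theta^{3/2}+r_u(a)).$$

By (7) and Lemma 4.2(a), the parts with fixed drift increase $\Phi^k$ by at most $o(B\theta^2)$. On the middle part,

$$-\frac d{dx}\Phi^k_{u(x)}(a(x))=\frac{\Delta(1-\sqrt\theta)}{u(1+uq)}\big(\Phi^k_u(a)-\phi^k_u(a)\big)+\frac{2t}u\langle A^k,\psi\rangle .$$

Replacing $t/u$ by $1$ costs $O(\theta\rho\sqrt B)=o(B\theta^2)$. Since $A^k_s$ is independent of $W_u-W_s$, we have $\langle A^k,\psi\rangle=\langle A^k,\zeta^k-e\rangle$. By (14) and Lemma 4.3, replacing $e$ by $\check e$ costs $o(B\theta^2)$ after integration in $x$. Since $\sum_kA^k=0$, we may also replace $\zeta^k$ by $\zeta^k-\zeta^J$ in the sum over $k$. This difference has norm $O(\sqrt{B\theta})$ by (12).

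Let $F^k$ be the part of $\tilde a^k-\tilde a^{k+1}$ carried by the $D^j$ with $j>k$. We claim that $A^k$ can now be replaced by $F^k$. For $j\le k$, the process $D^j$ is orthogonal to $\zeta^k-\zeta^J$. By Lemma 4.2(c), it is also within $O(\sqrt B\theta^{3/4})$ of a process adapted to $(U_k,Y^{a(x)})$, which is orthogonal to $\check e$. With (13), the replacement therefore costs at most

$$o(\rho)\big(\sqrt{B\theta}+\Vert\check e\Vert\big)\le o(B\theta^2)+o(\omega)\Vert\check e\Vert^2 .$$

Collecting these estimates, for some $\omega'=(1-o(1))\omega$,

$$\sum_{k=1}^J\big[\Phi^k_{u_k}(a^k)-\Phi^k_{u_{k+1}}(a^{k+1})\big]\ge\sum_{k=1}^JE_k-o(B\theta^2),$$

where

$$E_k=\int_0^1\Big[\omega'\big(y_k+\Vert\check e\Vert^2\big)+2\langle F^k,\zeta^k-\zeta^J\rangle-2\langle F^k,\check e\rangle\Big]dx. \tag{15}$$

Adding (10) with $a=a^k$ makes the left side telescope to $\Phi^0_t-\Phi^J_{t'}$. It remains to arrange that $\sum_kE_k\ge J\Gamma-o(B\theta^2)$. Completing the square in (15) gives

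$$E_k\ge\omega y_k+2\langle F^k,\zeta^k-\zeta^J\rangle-\Vert F^k\Vert^2/\omega-o(B\theta^2). \tag{16}$$

In both constructions below, the coefficients of $F^k$ lie between $0$ and those of $-\tilde a^{k+1}$. Hence, for every $k$,

$$E_k\ge-\rho^2/(t\omega)-o(B\theta^2). \tag{17}$$

**Step 4: exponential profile, $c_*=27/4$.** For $g\in L^2(\mathbb R)$, let $\mathcal Mg=\sum_{j=1}^J\bar g_jD^j$, where $\bar g_j$ is the mean of $g$ on $(\tau_{j-1},\tau_j]$, or $0$ if this interval is empty. Orthogonality and Jensen's inequality give

$$\Vert\mathcal Mg\Vert^2\le\int g^2,\qquad \langle\mathcal Mg,\zeta^k-\zeta^J\rangle=\int_{\tau_k}^{\tau_J}g .$$

Define $\beta$ by $(\beta+h)^3=2\rho^2h^2/(t\omega^2)$. For small $\gamma$, it is positive and of order $B\theta$. Take

$$g(z)=\frac{\omega\,e^{-z/\beta}}{1-e^{-h/\beta}}\,\mathbf 1_{z>0},\qquad \tilde a^k=-\mathcal M[g(\cdot-\sigma_{k-1})]\quad(2\le k\le J).$$

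Since $(1-e^{-h/\beta})^{-1}\le1+\beta/h$, we have $g=O(\theta)$ and $\int g^2\le\rho^2/t$, as required.

For $2\le k<J$, (12) shows that $F^k$ is the image under $\mathcal M$ of

$$(1+o(1))\,\omega\,e^{-(z-\sigma_k)/\beta}\,\mathbf 1_{z>\tau_k}.$$

Using $\tau_J\ge\sigma_J$, inequality (16) becomes

$$E_k\ge\omega\Big[y_k+2\beta e^{-y_k/\beta}-\frac\beta2e^{-2y_k/\beta}\Big]-2\omega\beta e^{-(J-k)h/\beta}-o(B\theta^2).$$

The bracket has derivative $(1-e^{-y_k/\beta})^2$ in $y_k$, so it is at least $3\beta/2$. By the choice of $\beta$, we have $\frac32\omega\beta=\Gamma+\frac32\omega h$.

The geometric tails and the end terms $k=1,J$, bounded by (17), lose $O(B\theta^2)$ in total, with a constant independent of $J$. Since $\omega h\asymp\gamma^2B\theta^2$, the surplus $\frac32J\omega h$ covers this loss for large $J$.

**Step 5: triangular profile, $q=0$ and $c_*=12$.** Now $y_k=0$ and $\Vert D^j\Vert^2=(1+o(1))h$. Take

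$$d=\Big\lfloor\Big(\frac{12\rho^2}{t\omega^2h}\Big)^{1/3}\Big\rfloor-1,\qquad \tilde a^k=-\frac\omega2\sum_{j=k}^J(k+d-j)_+D^j\quad(2\le k\le J).$$

Then $d\asymp1/\gamma$ and $\Vert\tilde a^k\Vert^2\le(1+o(1))\omega^2h(d+1)^3/12\le(1+o(1))\rho^2/t$.

For $2\le k\le J-d$, put $l=k+d$, so that $F^k=\frac\omega2(\zeta^k-\zeta^l)$. The integrand of (15) is

$$\omega\Vert\zeta^k-\zeta^l\Vert^2+\Big[\omega'\Vert\check e\Vert^2-\omega\langle\zeta^k-\zeta^l,\check e\rangle\Big]. \tag{18}$$

We show that the bracket integrates to at least $-o(B\theta^2)$. It is nonnegative when $\Vert\check e\Vert\ge2\Vert\zeta^k-\zeta^l\Vert$, so consider only those $x$ for which $\Vert\check e\Vert^2=O(B\theta)$.

Since $e=\zeta^k-\psi$, Lemma 4.3 gives, with $r=r_u(a)$,

$$\langle\zeta^k,e\rangle=\tfrac12\big(\Vert e\Vert^2+\bar\phi^k-\phi^k_u(a)\big)=\Vert\check e\Vert^2+o(B\theta)+O\big(r+\sqrt{B\theta r}\big). \tag{19}$$

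Next we bound $\langle\zeta^l,e\rangle$ from below. For $s\le t$, let $y^\circ=Y_s+(u-s)\hat X^l_s+W_u-W_s$. Then

$$Y^a_u-y^\circ=(u-s)\zeta^l_s+\int_0^ta .$$

The map $\hat x^k_u$ is the gradient of the convex function $\log Z^k_u$, so

$$(Y^a_u-y^\circ)\cdot\big(\hat x^k_u(Y^a_u)-\hat x^k_u(y^\circ)\big)\ge0 .$$

Both $\hat x^k_u(y^\circ)$ and $\hat X^k_s$ are functions of $(U_l,Y_s,W_u-W_s)$, and are therefore uncorrelated with $\zeta^l_s$. Since $e_s=\hat x^k_u(Y^a_u)-\hat X^k_s$, taking expectations gives

$$\mathbb E[\zeta^l_s\cdot e_s]\ge-O(\rho\sqrt B)/(u-s).$$

Here $u\ge t+\Delta$, so

$$\langle\zeta^l,e\rangle\ge-O\big(B\theta^{3/2}\log(1/\theta)\big)=-o(B\theta). \tag{20}$$

Subtract (20) from (19), and replace $e$ by $\check e$ using Lemma 4.3:

$$\langle\zeta^k-\zeta^l,\check e\rangle\le\Vert\check e\Vert^2+o(B\theta)+O\big(r+\sqrt{B\theta r}\big).$$

With (14), this proves the claim about the bracket in (18). Hence

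$$E_k\ge\omega dh-o(B\theta^2)\ge\Gamma+\omega h-o(B\theta^2).$$

The remaining $d+1$ terms are bounded by (17), and their loss is covered for large $J$ as in Step 4. ∎

### 4.5 Proof of Theorem 4.1

Split the groups into consecutive blocks of $J$. The quantities

$$q_k=\big(e^{2I(X;Y_{u_{k+1}}\mid U_k)/n}-1\big)/u_{k+1}$$

lie in $[0,P]$. In each block, with the local numbering, apply Proposition 4.1 with $q=q_J$ and $c_*=27/4$. The definition of $\Phi$ gives $\Phi^J_{t'}=nq_J$ and

$$\nu+q_0=N\exp\frac{\Phi^0_t-\Phi^J_{t'}}{nN}.$$

Let $R_k=(b_1+\dots+b_k)/n$. The first sum in (9) equals $2nNR_J-2\sum_k(\nu-1/u_k)b_k$. Insert (9) and use $e^x\ge e^{2R_J}(1+x-2R_J)$. Since $\nu-1/u_k=O(\theta)$ and $2e^{2R_J}b_k/n=(1+O(\theta))(e^{2R_k}-e^{2R_{k-1}})$, we obtain

$$q_0\ge e^{2R_J}q_J+\sum_{k=1}^J\frac{e^{2R_k}-e^{2R_{k-1}}}{u_k}+\frac{J\Gamma}n-O\Big(\frac1n\sum_{k=1}^J\chi_k\Big)-o(\eta\theta^2). \tag{21}$$

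Iterate (21) over the $O(1/\theta)$ blocks, starting from the strongest users. By Lemma 4.1, the errors total $o(\eta\theta)$.

If the positive terms $\Gamma$ are dropped, Property 2.1 shows that $N\ge\nu+\Pi(\nu)-o(1)$ in every block. Insert this bound in (8) and iterate again, keeping $\Gamma$. The terms $J\Gamma/n$ receive the weights $(1+o(1))e^{2\eta G(\nu)}$ and form a Riemann sum, so

$$P\ge P_0+(c_*/12)^{1/3}\lambda^{2/3}\kappa\theta-O(\gamma\eta\theta)-o(\eta\theta). \tag{22}$$

Here $c_*/12=9/16$. Letting $\gamma\to0$ proves the first claim.

If $\eta=o(\theta)$, take $q=0$ and $c_*=12$ in every block. Then $\Phi_u=2I_u/u\in[0,nP]$, and (9) telescopes directly. By Property 2.1,

$$\frac2n\sum_k\frac{b_k}{u_k}=P_0+O(\gamma\eta\theta)+O(\eta^2).$$

Since $\eta^2=o(\eta\theta)$ and $\Pi=o(1)$, (22) holds with $c_*=12$. ∎

## 5 Minimal power and uniform capacity

**Theorem 5.1 (Gaussian-SCBC minimal power at finite blocklength).** Consider a sequence of requests in the continuum regime.

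(i) There are $c_1,c_2>0$, depending only on $f,\eta_0,c_0$, such that for large $B$,

$$c_1\eta\theta\le P^*-P_0\le c_2\eta\theta .$$

(ii) If $\Lambda/\log B\to\infty$, then

$$\big((9/16)^{1/3}-o(1)\big)\kappa\theta\le P^*-P_0\le(1+o(1))\kappa\theta .$$

(iii) If $\Lambda/\log B\to\infty$ and $\eta=o(\theta)$, then $P^*=P_0+(1+o(1))\kappa\theta$. Equivalently, the minimal energy is

$$nP^*=2B\int\nu f(\nu)\,d\nu+(2+o(1))\Big(12B^2\log\frac1\epsilon\Big)^{1/3}\int\big(\nu f(\nu)\big)^{2/3}d\nu .$$

*Proof.* Combine Theorems 3.1 and 4.1, with $p_0=1$. By (A2), a small $\lambda$ depending only on $c_0$ is allowed, and $\theta_+\le2^{1/3}\theta$. This proves (i). If $\Lambda/\log B\to\infty$, every $\lambda<1$ is allowed and $\theta_+\sim\theta$, which gives (ii) and (iii). The energy formula uses $\Pi=O(\eta)$ and $P_0=2\eta\int\nu f+O(\eta^2)$. ∎

As in [1], this can be read as a statement about the uniform capacity. Suppose the available power equals the value of (1) at some $\eta^*\in(0,\eta_0)$. The derivative of $P_0$ in $\eta$ is bounded above and below by positive constants. By (i), there are $c,C>0$ such that large requests in the continuum regime can be served when $\eta\le\eta^*-C\theta$, and cannot be served when $\eta\ge\eta^*-c\theta$.

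**Corollary 5.1 (Fixed joint error probability).** Assume equal payloads, independent receiver noises, $K\ge B^{1/3+c_0}$, (A1), and (A3) with $\theta=(\log B/B)^{1/3}$. Fix $\epsilon_0\in(0,1)$. The least power at which all users decode correctly with probability at least $1-\epsilon_0$ is

$$P_0+\Theta\big(\eta\,(\log B/B)^{1/3}\big).$$

*Proof.* Since $K\le B/\log2$, we have $\log K\asymp\log B$. The upper bound follows from Theorem 3.1 with $\epsilon=\epsilon_0/K$.

For the lower bound, let $\epsilon_i(m)$ be the error probability of user $i$ given $m$, and put $p_0=(1-\epsilon_0)/2$. By independence, $\mathbb E\prod_i(1-\epsilon_i(m))\ge2p_0$. The product is therefore at least $p_0$ on at least a fraction $p_0$ of the tuples. On that set, $\sum_i\epsilon_i(m)\le\log(1/p_0)$. Apply Theorem 4.1 with $\epsilon=K^{-1}\log(1/p_0)$ and a small $\lambda$. ∎

In this setting, even a one percent chance of serving the whole cell requires more power than (1) once $B$ is large.

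## 6 Application example

Take the circular cell of [1], with uniformly distributed users and pathloss exponent $\alpha$. Exclude the users closer to the BS than a fraction $\varrho>0$ of the radius. Then $\nu_m=\varrho^\alpha\nu_M$, and $f(\nu)$ is proportional to $\nu^{2/\alpha-1}$. Under the assumptions of Theorem 5.1(iii), the minimal energy per nat satisfies

$$\frac{nP^*}{B\,\nu_M}=\frac4{\alpha+2}\cdot\frac{1-\varrho^{\alpha+2}}{1-\varrho^2}+\frac{6\alpha\,(1-\varrho^{\alpha+4/3})}{3\alpha+4}\Big(\frac{48}{\alpha^2(1-\varrho^2)^2}\Big)^{1/3}\theta+o(\theta).$$

For $\alpha=3.65$ and $\varrho=0.1$, the first two terms are approximately $0.715+2.26\,\theta$. At a given $\epsilon$, halving the second term requires eight times as much data per frame. Under a square-root law, four times as much would suffice.

## 7 Conclusion

In the continuum regime, the limit (1) is approached at the relative rate $(\log(1/\epsilon)/B)^{1/3}$, and no code approaches it faster. When $\epsilon$ decays faster than any power of $B$, the excess power of the tree code of Section 3 is asymptotically within a factor $(16/9)^{1/3}$ of the optimum. It is asymptotically optimal if also $\eta=o(\theta)$.

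The exact constant remains open at fixed spectral efficiency, and for polynomially small $\epsilon$. Densities that vanish or reach $\nu=0$ are not covered. Neither is the uplink, because the duality used in [1] concerns only first-order capacity.
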